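# A Square-Root Law for the Separation Power of Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation power of an equivariant network depends on the permutation representations in its hidden layers. The minimal ones, $\mathbb R^{G/H}$, form a hierarchy indexed by the subgroups of $G$, with the regular representation of dimension $|G|$ at the top. In this paper, we determine how far one can descend in this hierarchy without loss. We call a hidden representation *complete* if deep networks built on it have maximal separation power for every input and output representation. A complete representation has dimension at least $\sqrt{|G|}$, and we prove that the symmetric group attains this exponent: $S_n$ has a complete minimal representation of dimension at most $\sqrt{n!}\,e^{n+O(\sqrt n)}$. The proof rests on a threshold that is sharp up to an additive constant. The representation $\mathbb R^{S_n/A_d}$ is complete for $d\le\sqrt n-256$ and incomplete for $d\ge\sqrt n+1$. For a family of affine groups, we meet the lower bound up to a factor $O(\log^2|G|)$. In contrast, computing all cubic invariants exactly requires dimension at least $|G|^{2/3}$ for every group.

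## 1 Introduction

Designing an equivariant network with point-wise activations requires a choice of permutation representation for each hidden layer. Pacini et al. (2025a) studied how this choice affects the ability to distinguish inputs. Their Theorem 5 shows that replacing $\mathbb R^{G/H}$ by $\mathbb R^{G/K}$, for $K<H$, cannot decrease separation power. By their Proposition 4, the regular representation $\mathbb R^G$ separates all orbits, whatever the input representation.

These results leave open whether a step up the hierarchy must gain anything, and in particular whether dimension $|G|$ is needed for maximal separation. One obstruction is evident. If an irreducible representation is missing from the hidden layer, the first linear map erases the corresponding part of the input. This gives the lower bound $\sqrt{|G|}$. Avoiding this obstruction only means that the input can be stored. Separating its orbits requires nonlinear operations, and the only ones available act on the hidden coordinates one at a time.

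We show that, for the symmetric group, these operations cost nothing more in the exponent. We first reduce completeness to a statement about algebras of functions (Section 5.1). We prove that statement for an alternating subgroup on about $\sqrt n$ points (Section 5.2), and then stack such subgroups until their product has order $(n!)^{1/2-o(1)}$ (Section 5.3). Full proofs are in the Appendix.

**Contributions.** **(i)** We give an algebraic criterion for completeness and universality (Proposition 2). **(ii)** We locate the largest $d$ for which $\mathbb R^{S_n/A_d}$ is complete, up to an additive constant (Theorem 1). **(iii)** We prove that the least dimension of a complete representation of $S_n$ is $(n!)^{1/2+o(1)}$, and that the hierarchy collapses below a subgroup of order $(n!)^{1/2-o(1)}$ (Theorem 2). **(iv)** We show that the general bound $\sqrt{|G|}$ is optimal up to a squared logarithm (Theorem 3). **(v)** We show that exact computation of all invariant polynomials is impossible below the exponent $2/3$ (Proposition 3).

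## 2 Related Work

The closest results are those of Pacini et al. (2025a) and the universality theorem of Ravanbakhsh (2020) for regular hidden layers. To our knowledge, all earlier guarantees for $S_n$ that cover every input representation with a fixed hidden representation use a regular orbit, and hence dimension at least $n!$. For particular inputs, much more is known. Tensor networks on graphs are governed by the Weisfeiler–Leman hierarchy (Maron et al., 2019a; Geerts, 2020), and universality can be obtained from generators of the invariant ring (Maron et al., 2019b; Yarotsky, 2022).

Pacini et al. (2025b) prove that deep networks are universal up to their separation constraints. Our question is when these constraints disappear. Pál (2027) shows that they can persist for first-order networks even when the group is 2-closed. Shayestehfar (2026) analyzes which polynomial maps a point-wise layer produces, and uses regular representations to span all of them. That separating orbits can be cheaper than generating invariants is a familiar theme (Derksen & Kemper, 2002; Dym & Gortler, 2022). Here the saving is in the size of the hidden orbits.

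Our proofs borrow several ideas. Lemma 2(b) is a group-theoretic version of a move in the pebble games of Cai et al. (1992). Pikhurko & Verbitsky (2005) study how many quantifiers can be saved in identifying structures of bounded arity, whereas our inputs have no such bound. Lemma 4 adapts the commutator argument of Bochert (1889). Merging constraints by intersecting cosets is standard in isomorphism testing (Luks, 1999). Lemma 8 uses the self-correction argument of Blum et al. (1993) and the monomial description of invariant codes (Kaufman & Sudan, 2008).

## 3 The Relevance of Complete Representations

For a family $\mathcal N$ of functions on $V$, write
$$\rho(\mathcal N)=\{(\alpha,\beta)\in V\times V:\eta(\alpha)=\eta(\beta)\text{ for all }\eta\in\mathcal N\}.$$
Every limit of functions in $\mathcal N$ identifies these pairs. The best an equivariant architecture can do is to identify only the pairs that all continuous equivariant maps identify.

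Whether it does so depends on the input. For example, $\mathbb R^n$ is an adequate hidden representation for sets of numbers, but it sees only a small part of a probability distribution on rankings, which lives in $\mathbb R^{S_n}$. The subgroup hierarchy and the optimality of the regular representation hold for all inputs at once. To test whether they can be improved, we keep that quantifier.

## 4 Preliminaries

### 4.1 Groups and Equivariance

All groups and $G$-sets are finite. A $G$-set $X$ defines the permutation representation $\mathbb R^X$. We write $U^H$ for the $H$-fixed vectors of a representation $U$. The equivariant linear, affine and continuous maps from $V$ to $W$ are denoted by $\operatorname{Hom}_G(V,W)$, $\operatorname{Aff}_G(V,W)$ and $\mathcal C_G(V,W)$.

For $D\subseteq[n]$, the groups $S_D$ and $A_D$ consist of the permutations and the even permutations supported in $D$. We put $A_d=A_{[d]}$.

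### 4.2 Equivariant Neural Networks

Unless stated otherwise, the activation $\sigma$ is continuous, non-polynomial and injective on some open interval. This includes ReLU, sigmoid, tanh and GELU. Following Pacini et al. (2025a), $\mathcal N_\sigma(V_0,\dots,V_\ell)$ is the set of maps $\phi_\ell\circ\sigma\circ\dots\circ\sigma\circ\phi_1$ with $\phi_i\in\operatorname{Aff}_G(V_{i-1},V_i)$ and $\sigma$ applied point-wise.

**Definition 1 (Completeness).** Let $\mathcal D_\sigma(V,X,W)$ be the union of the spaces
$$\mathcal N_\sigma(V,\mathbb R^X\otimes\mathbb R^f,\dots,\mathbb R^X\otimes\mathbb R^f,W)$$
over all positive numbers of hidden layers and of channels $f$. The representation $\mathbb R^X$ is *complete* if $\rho(\mathcal D_\sigma(V,X,W))=\rho(\mathcal C_G(V,W))$ for all permutation representations $V$ and $W$.

For $W=\mathbb R$, this says that all orbits are separated. Our lower bounds allow any number of channels, while our completeness results need only two.

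**Proposition 1.** *A complete representation $\mathbb R^X$ contains every irreducible real representation of $G$. Consequently, summing over the irreducible complex characters,*
$$|X|\ge\sum_\chi\chi(1)\ge\sqrt{|G|}.$$

## 5 Main Results

### 5.1 The Fixed-Algebra Trick

Consider the functions computed by the neurons of a network on a finite invariant set of inputs. Their span is $G$-invariant. A neuron with stabilizer $H$ can multiply two of these functions, provided that both are fixed by $H$. The question is whether these special products force all the others. Throughout, *algebra* means a space of functions that contains the constants and is closed under point-wise products.

**Definition 2 (Determining Subgroups).** A nonempty family $\mathcal H$ of subgroups is *determining* for $G$ if the following holds for every $G$-set $Z$ and every $G$-invariant subspace $F\subseteq\mathbb R^Z$ containing the constants:
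$$F^H\text{ is an algebra for every }H\in\mathcal H\quad\Longrightarrow\quad F\text{ is an algebra}.$$
A subgroup $H$ is determining if $\{H\}$ is.

**Proposition 2.** *Suppose that the point stabilizers of $X$ form a determining family. Then $\mathbb R^X$ is complete, and two channels and $2|X|$ hidden layers suffice. Moreover, $\mathcal D_\sigma(V,X,W)$ is dense in $\mathcal C_G(V,W)$, uniformly on compact sets, for all $V$ and $W$.*

The criterion is useful because determining subgroups can be stacked.

**Lemma 1.** *Let $H$ be determining for $G$.*

*(a) Every subgroup of $H$ is determining for $G$.*

*(b) If $M\le G$ centralizes $H$, and $H'\le M$ is determining for $M$, then $HH'$ is determining for $G$.*

### 5.2 The Threshold Theorem

The representation $\mathbb R^{S_n/A_d}$ contains every irreducible representation exactly when $d<\sqrt n+1$. This necessary condition for completeness is almost sufficient.

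**Theorem 1.** *Let $3\le d\le n$. If $d\le\sqrt n-256$, then $A_d$ is determining for $S_n$, so $\mathbb R^{S_n/A_d}$ is complete. If $d\ge\sqrt n+1$, then $\mathbb R^{S_n/A_d}$ is not complete.*

*Proof outline.* Split $[n]$ into a set $B$ of $513d$ points and a set $T$ of more than $(d-1)^2$ points. Each $d$-subset $D\subseteq T$ gives a partial view of the input, through the $A_D$-invariant functions. Together these views determine the input, and each one can be recovered up to the action of $A_E$, for any $d$-subset $E\subseteq B$.

The difficulty is to recover all views up to the same element of $A_E$. We show that two views can be merged if $|E|$ is enlarged to $64d$. A lemma on group actions then brings $|E|$ back to $d$. Hence the loss does not accumulate, however many views are merged.

### 5.3 The Role of Representation Type

**Theorem 2.** *For every $n$ there is a determining subgroup $H_n\le S_n$, a product of alternating groups on disjoint sets, such that*
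$$\dim\mathbb R^{S_n/H_n}\le\sqrt{n!}\;e^{\,n+O(\sqrt n)}.$$
*Hence $\mathbb R^{S_n/K}$ is complete for every $K\le H_n$, and the least dimension of a complete representation of $S_n$ is $(n!)^{1/2+o(1)}$.*

*Proof outline.* When $m$ points remain unused, place an alternating group on $\lfloor\sqrt m\rfloor-256$ of them. By Theorem 1 and Lemma 1, the product remains determining.

For deep networks, the hierarchy therefore collapses on the whole interval of subgroups between $\{e\}$ and $H_n$, for all inputs and outputs. By Proposition 1, such an interval can never reach a subgroup of order greater than $\sqrt{|G|}$.

### 5.4 The Role of the Symmetry Group

For abelian groups, Proposition 1 gives $|X|\ge|G|$, so nothing can be saved. At the other extreme, some groups come much closer to $\sqrt{|G|}$ than the bound in Theorem 2.

**Theorem 3.** *Let $k$ be prime, $q=2^k$, and let $G$ be the group of maps $x\mapsto ax+t$ on $\mathbb F_q$ with $a\ne0$, so that $|G|=q(q-1)$. Then $G$ has a complete representation of dimension at most*
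$$4(k+1)^2q=O\big(\sqrt{|G|}\,\log^2|G|\big).$$

*Proof outline.* One hidden orbit is $\mathbb F_q$. Each of the others has size $4(q-1)$ and multiplies Fourier components whose frequencies have one prescribed ratio. A suitable set of $O(k^2)$ ratios forces all remaining products.

### 5.5 The Role of Polynomial Invariants

A common route to universality is to show that linear layers and point-wise products generate all invariant polynomials. This route cannot give Theorems 2 and 3.

**Proposition 3.** *Let $G$ be any finite group, let $|X|<|G|^{2/3}$, and let $V=(\mathbb R^G)^{\oplus3}$. Some invariant cubic polynomial on $V$ lies outside $\mathcal D_\sigma(V,X,\mathbb R)$ for every $C^3$ activation $\sigma$, polynomial or not.*

Thus, for large $n$, smooth networks on $\mathbb R^{S_n/H_n}$ approximate every continuous invariant, although no depth or width lets them compute all cubic invariants exactly.

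## 6 Implications on Practical Models

### 6.1 Invariant Graph Networks

Invariant graph networks use the hidden representation $(\mathbb R^n)^{\otimes k}$. It first becomes complete at $k=n-1$, where a regular orbit appears, because the sign representation is missing before that. Adding an orientation changes the threshold.

**Corollary 1.** *The least $k$ for which $(\mathbb R^n)^{\otimes k}\otimes\mathbb R^{S_n/A_n}$ is complete is $n-\sqrt n+O(1)$.*

### 6.2 Products and Signed Permutations

Products of symmetric groups act on exchangeable tensors (Hartford et al., 2018) and on the weights of neural networks (Navon et al., 2023). Signed permutations form the wreath product $\mathbb Z_2\wr S_n$.

**Corollary 2.** *The least dimension of a complete representation is $|G|^{1/2+o(1)}$ for $G=S_{n_1}\times\dots\times S_{n_r}$ as $\min_i n_i\to\infty$, and for $G=\Gamma\wr S_n$ with $\Gamma$ fixed as $n\to\infty$.*

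## 7 Limitations

The results are asymptotic. We have not optimized the constant $256$, and $(n!)^{1/2+o(1)}$ remains impractically large. For $S_n$, a factor $e^{n+O(\sqrt n)}$ separates our bounds. Our guarantee also uses great depth, whereas the regular representation needs one hidden layer. We do not know the optimal exponent at bounded depth.

## 8 Conclusions

The dimension of a hidden representation with maximal separation power can be reduced from $|G|$ to essentially $\sqrt{|G|}$, and no further. For the symmetric group, a single minimal representation attains this exponent. Among the representations $\mathbb R^{S_n/A_d}$, completeness fails within a bounded number of steps of the point where the first linear layer starts to lose information.

## Appendix A Preliminaries

We use three standard facts.

1. An algebra of functions on a finite set consists of all functions that are constant on the classes of points it identifies.
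2. For continuous non-polynomial $\sigma$, the span of the functions $t\mapsto\sigma(at+b)$ is dense in $C(\mathbb R)$, uniformly on compact sets (Leshno et al., 1993). On a finite subset of $\mathbb R$, this span therefore contains every function.
3. The irreducible representations of $S_m$ are real and indexed by Young diagrams $\lambda$. The restriction of $\lambda$ to $S_d$ contains $\mu$ exactly when $\mu\subseteq\lambda$ (the branching rule; Sagan, 2001).

**Proof of Proposition 1.** Let $U$ be an irreducible real representation that does not occur in $\mathbb R^X$. Embed it in $V=\mathbb R^G$ and take $0\ne\alpha\in U$. Every equivariant linear map $V\to\mathbb R^X\otimes\mathbb R^f$ kills $\alpha$. Thus every network identifies $\alpha$ and $0$, which the invariant $\|\cdot\|^2$ separates.

If $\mathbb R^X$ is complete, it follows that $\mathbb C^X$ contains every irreducible complex representation. Finally, $\sum\chi(1)\ge(\sum\chi(1)^2)^{1/2}=\sqrt{|G|}$. ∎

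Given $Z$ and $F$ as in Definition 2, call a subgroup $K$ *closed* if $F^K$ is an algebra. Write $z\sim_Kz'$ if all functions in $F^K$ agree at $z$ and $z'$. We always have $z\sim_Kgz$ for $g\in K$, and $z\sim_Kz'$ implies $z\sim_Mz'$ for $K\le M$.

**Lemma 2.** *Let $K$ be closed.*

*(a) Every subgroup containing a conjugate of $K$ is closed.*

*(b) If $K\le M$ and $z\sim_Mz'$, then $z\sim_Kgz'$ for some $g\in M$.*

*Proof.* Part (a) follows from $F^{gKg^{-1}}=gF^K$ and from $F^M=F^K\cap(\mathbb R^Z)^M$ for $K\le M$. For (b), the indicator of the $\sim_K$-class of $z$ lies in $F$. Its average over $M$ lies in $F^M$ and is positive at $z$, so it is positive at $z'$. ∎

**Lemma 3.** *If $|T|>(d-1)^2$ and $d\ge3$, every representation $U$ of $S_T$ is the sum of the spaces $U^{A_D}$ over the $d$-subsets $D\subseteq T$. If $d\le|T|\le(d-1)^2$, some irreducible representation has $U^{A_D}=0$ for all such $D$.*

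*Proof.* An irreducible representation has a nonzero $A_D$-fixed vector exactly when its restriction to $S_D$ contains the trivial or the sign representation. By the branching rule, this happens exactly when its diagram does not fit in a $(d-1)\times(d-1)$ box. Both claims follow, since $\sum_DU^{A_D}$ is a subrepresentation. ∎

## Appendix B Main Results

### B.1 The Fixed-Algebra Trick

**Proof of Lemma 1.** Part (a) follows from Lemma 2(a). For (b), suppose that $F^{HH'}$ is an algebra. The space $F^H$ is $M$-invariant, contains the constants, and satisfies $(F^H)^{H'}=F^{HH'}$. Hence $F^H$ is an algebra, and so is $F$. ∎

**Proof of Proposition 2.**

*Step 1: every irreducible representation occurs in $\mathbb R^X$.* Suppose that $U$ does not. By Frobenius reciprocity, $U^H=0$ for every stabilizer $H$. Take $0\ne v\in U$, let $Z=Gv\cup\{0\}$, and let $F$ consist of the restrictions of affine functions on $U$.

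Averaging shows that each $F^H$ consists of the constants. Hence $F$ is an algebra. It separates points, so $F=\mathbb R^Z$. The indicator of $0$ is then a nonconstant element of $F^H$, a contradiction.

Consequently, for every representation $W$ there are equivariant linear maps $L_i:W\to\mathbb R^X$ and $R_i:\mathbb R^X\to W$ with
$$\operatorname{id}_W=\sum_iR_iL_i.\tag{1}$$

*Step 2: a stable feature.* Fix $\alpha,\beta\in V$ and let $Z=G\alpha\cup G\beta$. Let $\mathcal M$ be the space of equivariant maps $Z\to\mathbb R^X$. We view these as invariant functions on $Z\times X$, so $\dim\mathcal M\le2|X|$. For $u\in\mathcal M$, let $\mathcal A(u)$ be the algebra of functions constant on the level sets of $u$. It is spanned by the functions $\sigma(au+b)$.

Start with the restriction $u$ of a generic map in $\operatorname{Aff}_G(V,\mathbb R^X)$. Then $\mathcal A(u)$ contains the restrictions of all such maps. Suppose that $\mathcal A(u)$ is not stable under $\operatorname{Hom}_G(\mathbb R^X,\mathbb R^X)$. Choose an equivariant linear map $L$ and numbers $a,b$ with $L\sigma(au+b)\notin\mathcal A(u)$. Since $\sigma$ is injective on an interval, we can also choose $a',b'$ so that $\sigma(a'u+b')$ has the same level sets as $u$. For generic $\varepsilon$, the feature
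$$u'=\sigma(a'u+b')+\varepsilon L\sigma(au+b)$$
satisfies $\mathcal A(u')\supsetneq\mathcal A(u)$.

This update uses one hidden layer with two channels. After at most $2|X|-1$ updates, we reach a feature $u$ for which $\mathcal A=\mathcal A(u)$ is stable. Updates with $\varepsilon=0$ pad the depth.

*Step 3: $\mathcal A=\mathcal M$.* Let $F\subseteq\mathbb R^Z$ be spanned by the functions $h_x:z\mapsto h(z)_x$, for $h\in\mathcal A$ and $x\in X$. It is $G$-invariant and contains the constants.

Let $H$ be the stabilizer of $x$. The $H$-average of $h_{x'}$ equals $(Lh)_x$, where the equivariant map $L$ is defined by
$$(Lv)_{gx}=\frac1{|H|}\sum_{k\in H}v_{gkx'}$$
on the orbit of $x$, and by zero on the other orbits. Stability gives $F^H=\{h_x:h\in\mathcal A\}$, which is an algebra. Hence $F$ is an algebra.

By (1) applied to $V$, the space $F$ separates the points of $Z$, so $F=\mathbb R^Z$. Thus $h_x$ can be any $H$-invariant function. The algebra $\mathcal A$ also contains the indicators of the orbits of $X$, since these are biases. Therefore $\mathcal A=\mathcal M$.

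*Step 4: completeness.* By (1) and Step 3, every equivariant map $Z\to W$ is a linear combination of the networks $R_i\sigma(au+b)$. If the map separates $\alpha$ and $\beta$, so does one of these networks.

*Step 5: density.* Let $C\subseteq V$ be compact and invariant, and let $\mathcal B$ be the uniform closure of $\mathcal D_\sigma(V,X,\mathbb R^X)$ on $C$. For a network $h$ and a continuous scalar function $\varphi$, the map $\varphi\circ h$ is a limit of networks with one more layer. Taking $\varphi(t)=t$ lets us equalize depths, and networks of equal depth can be added by juxtaposing their channels. Taking $\varphi(t)=t^2$ then shows that $\mathcal B$ is an algebra of functions on $(C\times X)/G$.

It separates points by Step 3. The Stone–Weierstrass theorem gives density for the output $\mathbb R^X$, and (1) gives it for every $W$. ∎

### B.2 Two Lemmas on Permutation Groups

For a partition of a set into parts $R$, consider the Young subgroup $P=\prod_RS_R$ and its commutator subgroup $P'=\prod_RA_R$. The quotient $P/P'$ is an elementary abelian 2-group. Its characters are the maps $\operatorname{sgn}_U(g)=\operatorname{sgn}(g|_U)$, where $U$ is a union of parts. We will use that
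$$\operatorname{sgn}_U(g)=1\quad\text{if }g\in P\cap A_Q\text{ and either }Q\subseteq U\text{ or }Q\cap U=\emptyset.\tag{2}$$

**Lemma 4.** *For every $N\le S_E$ there are a set $E_0\subseteq E$ with $|E_0|\ge|E|/4$ and a Young subgroup $P\le S_{E_0}$ such that $P'\le[N,N]$ and $N\cap S_{E_0}\le P$.*

*Proof.* Consider the hypergraph on $E$ whose edges are the supports of the 3-cycles in $[N,N]$. Call its connected components *cells*. A connected family of 3-cycles generates the alternating group on the union of its supports. Hence $A_R\le[N,N]$ for every cell $R$.

Color the points of $E$ independently and uniformly with two colors. Call $p$ *bad* if some element of $N$ with monochromatic support maps $p$ outside its cell.

Fix the colors of all points except $p$, and suppose that $p$ is bad under both of its colors. The two witnesses $g,h$ have supports meeting exactly in $p$. Then
$$ghg^{-1}h^{-1}=\big(p\;\;g(p)\big)\big(h(p)\;\;g(p)\big)$$
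is a 3-cycle in $[N,N]$ moving both $p$ and $g(p)$. This contradicts the choice of $g$.

So each point is bad with probability at most $1/2$, and under some coloring at least half of the points are not bad. Let $E_0$ consist of those that have the more frequent color. Every element of $N\cap S_{E_0}$ keeps each point in its cell. Take $P$ to be the Young subgroup defined by the intersections of the cells with $E_0$. ∎

**Lemma 5.** *Let $S_B$ act on a set $Y$, where $|B|\ge8e$ and $e\ge1$. If $y,y'\in Y$ satisfy $y'\in A_Ey$ for every $e$-subset $E\subseteq B$, then $y'=y$.*

*Proof.* Choose $g_E\in A_E$ with $g_Ey=y'$. Let $\Sigma$ be the set of permutations that fix $y$ and move at most $2e$ points.

Any permutation moving at most $2e$ points commutes with some $g_E$, so it fixes $y$ exactly when it fixes $y'$. Conjugation by any $g_E$ maps the stabilizer of $y$ onto that of $y'$ and preserves support sizes. It therefore preserves $\Sigma$. Moreover, $g_E^{-1}g_{E'}\in\Sigma$ for all $E,E'$.

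Let $N$ be generated by $\Sigma$ and all the $g_E$. Then $N/\langle\Sigma\rangle$ is cyclic and generated by the common class of the $g_E$. Suppose that $y'\ne y$. This class is then nontrivial, so some homomorphism $\chi:N\to\mathbb C^\times$ has $\chi(g_E)\ne1$ for every $E$.

Apply Lemma 4 to $N\le S_B$, obtaining $E_0$ and $P$ with $|E_0|\ge2e$. The character $\chi$ is trivial on $P'$. Its restriction to $N\cap S_{E_0}$ therefore extends to a character $\operatorname{sgn}_U$ of $P$. One of $U$ and $E_0\setminus U$ contains an $e$-subset $E$. Then (2) gives $\chi(g_E)=1$, a contradiction. ∎

### B.3 The Threshold Theorem

Fix an $S_n$-set $Z$ and an invariant space $F\subseteq\mathbb R^Z$ containing the constants, and suppose that $A_d$ is closed. By Lemma 2(a), $A_E$ is closed whenever $|E|\ge d$. Fix $B\subseteq[n]$ with $|B|=513d$.

For $e\ge d$, call an $S_B$-equivariant map $y$ from $Z$ to an $S_B$-set *$e$-visible* if, for all $z,z'$ and all $e$-subsets $E\subseteq B$,
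$$z\sim_{A_E}z'\quad\Longrightarrow\quad y(z')\in A_E\,y(z).$$
By Lemma 2(b), such a map also satisfies
$$z\sim_Mz'\quad\Longrightarrow\quad y(z')\in M\,y(z)\tag{3}$$
for every $M\le S_B$ that contains some $A_E$ with $|E|=e$.

**Lemma 6 (Merging).** *If $y_1$ and $y_2$ are $d$-visible, then $(y_1,y_2)$ is $64d$-visible.*

*Proof.* Let $E\subseteq B$ have size $64d$, and let $z\sim_{A_E}z'$. Let $N_i$ be the stabilizer of $y_i(z)$ in $A_E$. Apply Lemma 4 to $N_1$, obtaining a set $E_1$, and then to $N_2\cap S_{E_1}$. Restrict the first partition to the resulting set. This gives $E_0\subseteq E$ with $|E_0|\ge4d$ and Young subgroups $P_1,P_2\le S_{E_0}$ such that
$$P_i'\le K_i\le P_i,\qquad\text{where }K_i=N_i\cap S_{E_0}.$$

Put $M=A_{E_0}$, so that $K_i$ is the stabilizer of $y_i(z)$ in $M$. By Lemma 2(b), we may replace $z'$ by an $A_E$-translate and assume that $z\sim_Mz'$. For $w\in Mz'$, define
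$$c_i(w)=\{g\in M:y_i(w)=g\,y_i(z)\}.$$
By (3), this set is nonempty, so it is a left coset of $K_i$. Also $c_i(gw)=g\,c_i(w)$ for $g\in M$. It suffices to find $w$ with $c_1(w)\cap c_2(w)\ne\emptyset$. Call $w$ *aligned* if $c_i(w)\subseteq P_i$ for $i=1,2$.

*Claim. For every $d$-subset $Q\subseteq E_0$, there is an aligned $w\in Mz'$ such that both $c_1(w)$ and $c_2(w)$ meet $A_Q$.*

Choose a $d$-subset $Q'\subseteq E_0\setminus Q$. Lemma 2(b) gives $w_0\in Mz'$ with $w_0\sim_{A_Q}z$. Then $w_0\sim_{A_Q\times A_{Q'}}z$. A second application gives $h\in A_Q$ and $h'\in A_{Q'}$ with $h'hw_0\sim_{A_{Q'}}z$. The point $w=hw_0$ satisfies both $w\sim_{A_Q}z$ and $w\sim_{A_{Q'}}z$.

By visibility, $c_i(w)$ contains some $g\in A_Q$ and some $g'\in A_{Q'}$. Thus $g'^{-1}g\in K_i\le P_i$. The permutation $g$ agrees with $g'^{-1}g$ on $Q$ and fixes all other points, so $g\in P_i$. Hence $c_i(w)=gK_i\subseteq P_i$, which proves the claim.

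Now let $J=P_1\cap P_2\cap M$ and
$$L=\{(g,g):g\in J\}\cdot(K_1\times K_2).$$
Since $K_1\times K_2$ contains $P_1'\times P_2'$, the set $L$ is a normal subgroup of $P_1\times P_2$, and the quotient is an elementary abelian 2-group. If $w$ and $gw$ are both aligned, with $g\in M$, then $g\in J$. Hence the sets $c_1(w)\times c_2(w)$, for aligned $w$, all lie in a single coset $\Lambda$ of $L$.

Suppose that $\Lambda\ne L$. Then some character
$$(g_1,g_2)\mapsto\operatorname{sgn}_{U_1}(g_1)\operatorname{sgn}_{U_2}(g_2)$$
equals $-1$ on $\Lambda$. The sets $U_1,U_2$ cut $E_0$ into at most four pieces, one of which contains a $d$-subset $Q$. By the claim, $\Lambda$ meets $A_Q\times A_Q$. There the character equals $1$ by (2), a contradiction.

So $\Lambda=L$. For an aligned $w$, we therefore have $c_1(w)\times c_2(w)=gK_1\times gK_2$ for some $g\in J$, and $g\in c_1(w)\cap c_2(w)$. ∎

**Lemma 7 (Shrinking).** *Every $64d$-visible map is $d$-visible.*

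*Proof.* Let $y$ be $64d$-visible, let $D\subseteq B$ have size $d$, and let $z\sim_{A_D}z'$. For every $E\subseteq B\setminus D$ of size $64d$, we have $z\sim_{A_D\times A_E}z'$. Hence $y(z')\in A_EA_D\,y(z)$ by (3).

The group $S_{B\setminus D}$ acts on the set of $A_D$-orbits in the codomain of $y$, and $|B\setminus D|=8\cdot64d$. Lemma 5 gives $A_D\,y(z')=A_D\,y(z)$. ∎

**Proof of Theorem 1.** If $d\ge\sqrt n+1$, Lemma 3 and Frobenius reciprocity show that some irreducible representation is missing from $\mathbb R^{S_n/A_d}$. Proposition 1 then applies.

Let $d\le\sqrt n-256$. Then
$$n-513d\ge(d+256)^2-513d>(d-1)^2.$$
We can therefore choose $B$ as above, and its complement $T$ has more than $(d-1)^2$ points. We must show that $F$ is an algebra.

For each $d$-subset $D\subseteq T$, let $y_D(z)$ be the $\sim_{A_D}$-class of $z$. Since $S_B$ centralizes $A_D$, it permutes these classes, and $y_D$ is $S_B$-equivariant.

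Each $y_D$ is $d$-visible. Indeed, let $E\subseteq B$ and $z\sim_{A_E}z'$. Then $z\sim_{A_E\times A_D}z'$, so Lemma 2(b) gives $z\sim_{A_D}gz'$ for some $g\in A_E\times A_D$. The $A_D$-component of $g$ can be dropped.

By Lemmas 6 and 7, a pair of $d$-visible maps is $d$-visible. By induction, so is the tuple $y=(y_D)_D$. By Lemma 3, the spaces $F^{A_D}$ with $D\subseteq T$ span $F$. Hence $y(z)$ determines the value at $z$ of every function in $F$, and thus of every function in the algebra $\widetilde F$ generated by $F$.

Fix a $d$-subset $E\subseteq B$ and let $f\in\widetilde F^{A_E}$. If $z\sim_{A_E}z'$, then $y(z')=y(gz)$ for some $g\in A_E$, so $f(z')=f(gz)=f(z)$. Thus $f$ is constant on the $\sim_{A_E}$-classes. Since $A_E$ is closed, $f\in F$.

Finally, $\widetilde F$ is $S_n$-invariant, so by Lemma 3 it is spanned by the translates of $\widetilde F^{A_E}$. Therefore $\widetilde F=F$. ∎

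### B.4 The Role of Representation Type

**Proof of Theorem 2.** Put $m_0=n$. While $m_j\ge259^2$, define
$$d_j=\lfloor\sqrt{m_j}\rfloor-256,\qquad m_{j+1}=m_j-d_j,\qquad D_j=[m_j]\setminus[m_{j+1}].$$
Suppose that the process stops at $m_t$, and set $H_n=\prod_{j<t}A_{D_j}$.

The trivial subgroup is determining. The group $S_{m_j}$ centralizes $\prod_{i<j}A_{D_i}$, and $A_{D_j}$ is determining for $S_{m_j}$ by Theorem 1. By Lemma 1(b) and induction, $H_n$ is determining.

We have $d_j\ge3$ and $\sqrt{m_j}\le d_j+257$. Hence
$$\sqrt{m_j}-\sqrt{m_{j+1}}\ge\frac{d_j}{2\sqrt{m_j}}\ge\frac3{520},$$
and so $t=O(\sqrt n)$. Using $d!\ge(d/e)^d$ and $d\log(1+257/d)\le257$, we get
$$\log|A_{D_j}|\ge\tfrac12d_j\log m_j-d_j-258\ge\tfrac12\log\frac{m_j!}{m_{j+1}!}-d_j-258.$$
Since $m_t$ is bounded, summation gives $\log|H_n|\ge\frac12\log n!-n-O(\sqrt n)$. The remaining claims follow from Lemma 1(a) and Propositions 1 and 2. ∎

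### B.5 The Role of the Symmetry Group

**Lemma 8.** *Let $q=2^k$ with $k$ prime. There is a nonempty set $T\subseteq\mathbb F_q\setminus\{0,1\}$ with $|T|\le k^2+2k$ and the following properties.*

*(a) If $M\le\mathbb F_q^\times$ is nontrivial and $1+a\in M$ for all $a\in T\cap M$, then $M=\mathbb F_q^\times$.*

*(b) If $\delta:\mathbb F_q\to\mathbb F_q$ satisfies $\delta(\xi)+\delta(a\xi)=\delta(\xi+a\xi)$ for all $\xi\in\mathbb F_q$ and $a\in T$, then $\delta$ is additive.*

*Proof.* (a) The only subfields of $\mathbb F_q$ are $\mathbb F_2$ and $\mathbb F_q$. So every nontrivial proper subgroup $M$ contains some $a\ne1$ with $1+a\notin M$. Start from a subgroup of prime order, put such an $a$ in $T$, adjoin $1+a$ to the subgroup, and repeat. This reaches $\mathbb F_q^\times$ in at most $k$ steps.

Do this for each of the at most $k$ subgroups of prime order. A subgroup as in (a) contains the start of one of these chains, and hence the whole chain.

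(b) Every solution has $\delta(0)=0$. The solution space is invariant under dilations, so it is spanned by characters $\xi\mapsto\xi^j$ of $\mathbb F_q^\times$, extended by zero. It suffices to exclude the non-additive ones. For such a monomial $\delta$, let
$$B_\delta=\{a\in\mathbb F_q:\delta(1+a)\ne\delta(1)+\delta(a)\}.$$
This set contains neither $0$ nor $1$.

Suppose that $|B_\delta|<q/3$. Given distinct nonzero $x,y$, choose $r$ such that $r/x$, $(x+r)/y$ and $r/(x+y)$ all avoid $B_\delta$. Then
$$\delta(x+y)+\delta(r)=\delta(x+y+r)=\delta(y)+\delta(x+r)=\delta(y)+\delta(x)+\delta(r).$$
The cases $x=y$ and $xy=0$ are immediate, so $\delta$ is additive.

Thus each non-additive monomial has $|B_\delta|\ge q/3$. Since $q(2/3)^{2k}<1$, some set of at most $2k$ elements outside $\{0,1\}$ meets all these sets. Add it to $T$. It is nonempty, because the monomial with $j=0$ is not additive. ∎

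**Proof of Theorem 3.** Let $N$ be the subgroup of translations and $K$ the subgroup of dilations. The characters of $N$ are $\chi_\xi(t)=(-1)^{\operatorname{Tr}(\xi t)}$. For $a\in T$, put $H_a=\ker\chi_1\cap\ker\chi_a$. The set
$$X=G/K\sqcup\bigsqcup_{a\in T}G/H_a$$
has size $q+4(q-1)|T|\le4(k+1)^2q$. By Proposition 2, it suffices to show that $F$ is an algebra whenever $K$ and all the $H_a$ are closed.

Decompose $F=\bigoplus_\xi F_\xi$ according to the characters of $N$. For $\xi\ne0$, the group $\ker\chi_\xi\cap\ker\chi_{a\xi}$ is conjugate to $H_a$. Therefore $F_0+F_\xi+F_{a\xi}+F_{(1+a)\xi}$ is an algebra, and
$$F_0F_\xi\subseteq F_\xi,\qquad F_\xi F_\xi\subseteq F_0,\qquad F_\xi F_{a\xi}\subseteq F_{(1+a)\xi}\tag{4}$$
for all $\xi$ and all $a\in T$.

In particular, $F$ is the direct sum of its restrictions to the $\sim_N$-classes. Fix a class $Z_0$, and let $F'$ be the restriction of $F$ to it. We show that $F'$ is an algebra. The group $K$ permutes the classes. Let $K_0$ be the stabilizer of $Z_0$.

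*Case 1: $K_0$ is trivial.* Extend $f\in F'$ by zero. It is then the restriction to $Z_0$ of $\sum_{g\in K}gf\in F^K$. So $F'$ is the restriction of the algebra $F^K$.

*Case 2: $K_0$ is nontrivial.* The space $F'_0$ consists of the constants, so by (4) the product of any two elements of $F'_\xi$ is constant. Hence $F'_\xi$ is either zero or spanned by a function $\epsilon_\xi$ with values $\pm1$. Put
$$S=\{\xi\ne0:F'_\xi\ne0\},\qquad M=\{b\in\mathbb F_q^\times:bS=S\}.$$
The group $M$ contains $K_0$. By (4), it contains $1+a$ whenever $a\in T\cap M$. Lemma 8(a) shows that $S$ is empty or all of $\mathbb F_q^\times$. If $S$ is empty, then $F'$ consists of the constants.

Otherwise, fix $z,z'\in Z_0$ and define $\delta:\mathbb F_q\to\mathbb F_2$ by $(-1)^{\delta(\xi)}=\epsilon_\xi(z)\epsilon_\xi(z')$. By (4), $\epsilon_\xi\epsilon_{a\xi}=\pm\epsilon_{(1+a)\xi}$ for $a\in T$. So $\delta$ is additive by Lemma 8(b). Since $z,z'$ were arbitrary, every function $\epsilon_\xi\epsilon_\zeta\epsilon_{\xi+\zeta}$ is constant. Thus $\epsilon_\xi\epsilon_\zeta=\pm\epsilon_{\xi+\zeta}$, and $F'$ is an algebra. ∎

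### B.6 The Role of Polynomial Invariants

**Proof of Proposition 3.** Write $\odot$ for the point-wise product. Let $\mathcal T$ be the span of the trilinear forms
$$(u,v,w)\mapsto\sum_{x\in X}(L_1u)_x(L_2v)_x(L_3w)_x,\qquad L_i\in\operatorname{Hom}_G(\mathbb R^G,\mathbb R^X).$$
Since $\dim\operatorname{Hom}_G(\mathbb R^G,\mathbb R^X)=|X|$, we have $\dim\mathcal T\le|X|^3<|G|^2$. The invariant trilinear forms on $\mathbb R^G$ have dimension $|G|^2$, so one of them lies outside $\mathcal T$. It therefore suffices to prove that
$$\partial_r\partial_s\partial_t\,\eta(ru,sv,tw)\big|_{r=s=t=0}\in\mathcal T$$
for every network $\eta$.

We claim that every channel $h$, with values in $\mathbb R^X$, has the following properties at $r=s=t=0$.

- Its value $h_0$ is an invariant vector.
- Its first derivatives $h_r,h_s,h_t$ are equivariant linear functions of $u,v,w$, respectively.
- The derivative $h_{rs}$ is a sum of terms $L(L_1u\odot L_2v)$ with all maps equivariant, and similarly for $h_{rt}$ and $h_{st}$.
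- The form $\langle c,h_{rst}\rangle$ lies in $\mathcal T$ for every invariant vector $c$.

These hold for the first affine layer. Later affine layers preserve them, because the adjoint of an equivariant map is equivariant.

For an activation, multiplication by $\sigma^{(j)}(h_0)$ is an equivariant linear map, so the chain rule gives the first three properties. For the fourth, we have
$$\sigma(h)_{rst}=\sigma'(h_0)\odot h_{rst}+\sigma''(h_0)\odot(h_{rs}\odot h_t+h_{rt}\odot h_s+h_{st}\odot h_r)+\sigma'''(h_0)\odot h_r\odot h_s\odot h_t.$$
After pairing with $c$, the first term lies in $\mathcal T$ by induction and the last by definition. The middle terms lie in $\mathcal T$ because
$$\langle L(L_1u\odot L_2v),L_3w\rangle=\langle L_1u\odot L_2v,L^\top L_3w\rangle.$$
The output layer pairs the channels with invariant vectors, which completes the proof. ∎

## Appendix C Implications on Practical Models

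**Proof of Corollary 1.** Put $d=n-k$. Every point stabilizer of $[n]^k\times S_n/A_n$ contains a conjugate of $A_d$, with equality for tuples with distinct entries. If $d\ge\sqrt n+1$, Lemma 3 and Proposition 1 exclude completeness. If $d=\lfloor\sqrt n\rfloor-256\ge3$, Theorem 1 and Proposition 2 give completeness. ∎

**Proof of Corollary 2.** By Lemma 1(b), starting from the trivial subgroup, $\prod_iH_{n_i}$ is determining for $\prod_iS_{n_i}$, and $H_n$ is determining for $\Gamma\wr S_n$. By Theorem 2, these subgroups have index at most $|G|^{1/2+o(1)}$. Proposition 2 gives the upper bound and Proposition 1 the lower bound. ∎
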